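# A Short Proof of the Asymptotic Optimality of Information-Directed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the information-directed sampling (IDS) algorithm of Kirschner, Lattimore, Vernade and Szepesvári attains the asymptotic lower bound for linear bandits. A first-order condition bounds regret by information, and one telescoping potential bounds the information. The original statement needs a correction: we exhibit a parameter polytope on which it is false. Our proof covers the unmodified algorithm with unconstrained parameters, and on every polytope where a geometric inequality used in the original proof is valid. With one line added to the algorithm, the same proof covers every closed convex parameter set, and the finite-time guarantees are retained.

## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an action $x_t$ from a finite set $\mathcal X\subset\mathbb R^d$ and receives the reward $y_t=\langle x_t,\theta^*\rangle+\epsilon_t$, where $\theta^*$ is unknown. With $x^*$ the best action, the regret after $n$ rounds is
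$$R_n=\mathbb E\Big[\sum_{t=1}^n\langle x^*-x_t,\theta^*\rangle\Big].$$
On a fixed instance, the benchmark is $c^*\log n$, where $c^*$ is the value of a convex program (Graves and Lai, 1997).

Optimism and Thompson sampling can miss this benchmark (Lattimore and Szepesvári, 2017). It can be approached by tracking an estimated solution of the program (Lattimore and Szepesvári, 2017; Combes et al., 2017), by primal-dual methods (Degenne et al., 2020; Tirinzoni et al., 2020), or in batches (Ren et al., 2024). Kirschner, Lattimore, Vernade and Szepesvári (2021), henceforth KLVS, proposed to reach it with IDS, a principle due to Russo and Van Roy (2014) and adapted to frequentist regret by Kirschner and Krause (2018). Their main theorem rests on twenty lemmas, and they ask for a simpler proof. We know of none in the later literature. Kirschner et al. (2023) give a unified analysis of IDS with parameter constraints, but for worst-case regret.

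**Contributions.** We prove asymptotic optimality, together with both finite-time bounds of KLVS, from five short lemmas. There are three simplifications.

1. We bound the regret of the sampled action by its information gain times the cost of any *fixed* feasible allocation. This replaces the asymptotic analysis of the information ratio and the perturbation theory of the optimal allocation.
2. We track a soft minimum of log-likelihood ratios against $\theta^*$. Only a lower bound on its increments is needed. This replaces the stability analysis, the shift terms and the moment expansions.
3. We control all confidence widths at once, so the intermediate regime of the original proof disappears.

Theorem 5 of KLVS is stated for arbitrary polytopes. It cannot be proved in that form, because it is false (Section 3). Theorem 2 below recovers its conclusion in two ways: for the same algorithm wherever the geometric step of the original proof is valid, and for all polytopes after a one-line repair. No result of KLVS is assumed. Arguments taken from them are credited and proved again.

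**Notation.** We write $\|v\|_V^2=v^\top Vv$, and $\mathbf 1_d$ is the identity matrix. An *allocation* is a vector $\alpha\in\mathbb R_{\ge0}^{\mathcal X}$, and $e_x$ is the unit mass at $x$. We set $V(\alpha)=\sum_x\alpha(x)xx^\top$, and $f(\alpha)=\sum_x\alpha(x)f(x)$ for $f:\mathcal X\to\mathbb R$.

### 1.1 Setting

The set $\mathcal X$ has $k\ge2$ elements and spans $\mathbb R^d$. The parameter $\theta^*$ lies in a known closed convex set $\mathcal M$, which may be unbounded. Given the past and the current action, the noise is 1-subgaussian. The best action $x^*$ is unique. The gaps are $\Delta(x)=\langle x^*-x,\theta^*\rangle$, and $\Delta_{\min}=\min_{x\ne x^*}\Delta(x)$.

**Asymptotic Lower Bound.** Let $\mathcal H^x_z=\{\nu\in\mathcal M:\langle z-x,\nu\rangle\ge0\}$. The *alternatives* are the points of $\mathcal C^*=\bigcup_{z\ne x^*}\mathcal H_z^{x^*}$. An allocation is *feasible* if $\frac12\|\nu-\theta^*\|^2_{V(\alpha)}\ge1$ for all $\nu\in\mathcal C^*$, and
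$$c^*=\inf\{\Delta(\alpha):\alpha\text{ feasible}\}.$$
Feasible allocations exist because $\mathcal X$ spans $\mathbb R^d$ and $\mathcal C^*$ is a closed set that excludes $\theta^*$.

**Rich Instances.** We call the instance *rich* if, for every $A\subset\mathcal X$ that does not span $\mathbb R^d$, some alternative $\nu_A$ satisfies $\langle x,\nu_A\rangle=\langle x,\theta^*\rangle$ for all $x\in A$. In words, actions from a proper subspace do not suffice to identify $x^*$.

Every instance with $\mathcal M=\mathbb R^d$ is rich. For $A=\emptyset$, take $\nu_A=0$. Otherwise choose $v\ne0$ orthogonal to $A$. Then $\langle\cdot,v\rangle$ is not constant on $\mathcal X$, so the line $\theta^*+\mathbb Rv$ contains an alternative. Any polytope containing these finitely many points also gives a rich instance, as does a multi-armed bandit whose parameter set is $[0,c]^d$.

## 2 Asymptotically Optimal Information-Directed Sampling

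The algorithm learns only from its *exploration rounds*. These have their own index $s$, and $s_n$ is their number up to time $n$. From now on, $x_s,y_s,\epsilon_s$ refer to the $s$-th exploration round.

**Gap Estimates.** Let $V_s=\mathbf 1_d+\sum_{l<s}x_lx_l^\top$ and $\hat\theta_s=V_s^{-1}\sum_{l<s}x_ly_l$, and let $\hat x_s$ maximize $\langle x,\hat\theta_s\rangle$ over $\mathcal X$. Put $\beta_{s,u}=(\sqrt{2\log u+\log\det V_s}+1)^2$. Like KLVS, we assume that
$$\mathbb P\big[\exists s:\|\hat\theta_s-\theta^*\|_{V_s}^2\ge\beta_{s,u}\big]\le1/u\qquad\text{for all }u\ge1.\tag{1}$$
This holds whenever $\|\theta^*\|\le1$ (Abbasi-Yadkori et al., 2011). With $b_s=\beta_{s,s^2}$, define
$$w_s(x)=b_s^{1/2}\|x\|_{V_s^{-1}},\qquad\bar\Delta_s(x)=\langle\hat x_s-x,\hat\theta_s\rangle,$$
$$\delta_s=\max_{z\in\mathcal X}\big(w_s(z)-\bar\Delta_s(z)\big),\qquad\hat\Delta_s(x)=\bar\Delta_s(x)+\delta_s.$$

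**Information Gain.** For $z\ne\hat x_s$, let $\hat\nu_s(z)$ be the $V_s$-projection of $\hat\theta_s$ onto $\mathcal H_z^{\hat x_s}$. Define
$$L_s(z)=\tfrac12\|\hat\nu_s(z)-\hat\theta_s\|_{V_s}^2,\quad m_s=\min_{z\ne\hat x_s}L_s(z),\quad M_s=\max_{l\le s}m_l,\quad\eta_s=\frac{\log k}{\sqrt{M_s}}.$$
With the probability weights $q_s(z)\propto e^{-\eta_sL_s(z)}$, the information gain is
$$I_s(x)=\frac12\sum_{z\ne\hat x_s}q_s(z)\Big(|\langle\hat\nu_s(z)-\hat\theta_s,x\rangle|+w_s(x)\Big)^2.$$

> **Algorithm 1.** Start with $s=1$. At each time $t=1,2,\dots$:
>
> - If $m_s\ge\frac12\beta_{s,\max(1,t\log t)}$, *exploit*: play $\hat x_s$ and discard the reward.
> - Otherwise, *explore*: draw $x_s$ from a distribution $\mu_s$ minimizing $\hat\Delta_s(\mu)^2/I_s(\mu)$, record $y_s$, and increment $s$.
>
> **Algorithm 1⁺** has one additional rule. If $\max_x\|x\|^2_{V_s^{-1}}>m_s^{-3/4}$ in an exploration round, then $x_s$ is an action attaining this maximum. Such a round is called *forced*.

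Algorithm 1 is the algorithm of KLVS. The additional rule is forced exploration in the spirit of Combes et al. (2017).

Degenerate cases are read as follows. An empty $\mathcal H_z^{\hat x_s}$ has $L_s(z)=\infty$ and is omitted from sums. If $M_s=0$, then $q_s$ is uniform on the minimizers of $L_s$. If $\delta_s=0$, then $\mu_s=e_{\hat x_s}$. The pseudocode of KLVS uses $2\eta_s$ where their text uses $\eta_s$. Our proof covers that version after doubling $\kappa$ in Lemma 7.

**Elementary Estimates.** The following standard facts hold for both algorithms. Call round $s$ *confident* if $\|\hat\theta_s-\theta^*\|^2_{V_s}\le b_s$. In a confident round, $|\langle x,\hat\theta_s-\theta^*\rangle|\le w_s(x)\le\hat\Delta_s(x)$ for all $x$, so
$$\Delta(x)\le\hat\Delta_s(x)+w_s(x)\le2\hat\Delta_s(x).\tag{2}$$
In any round, $\theta^*\in\mathcal H^{\hat x_s}_{x^*}$, and therefore
$$\hat x_s\ne x^*\quad\Longrightarrow\quad2m_s\le\|\hat\theta_s-\theta^*\|^2_{V_s}.\tag{3}$$
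By (1) and (3), a wrong action is exploited at time $t\ge2$ with probability at most $1/(t\log t)$. Round $s$ fails to be confident with probability at most $s^{-2}$. Let $S$ be the set of confident, unforced rounds $s\le s_n$, and let $K$ be the number of forced rounds up to time $n$. For $n\ge3$,
$$R_n\le\mathbb E\sum_{s\in S}\Delta(x_s)+O(\mathbb E[K]+\log\log n).\tag{4}$$

Write $\ell_s=\|x_s\|^2_{V_s^{-1}}$. The $\ell_s$ are bounded, and $\prod_{l\le s}(1+\ell_l)=\det V_{s+1}$. Together with the exploitation test, this gives, for $s\le s_n$,
$$b_s+\sum_{l\le s}\ell_l=O(d\log(1+s)),\qquad M_s\le\tfrac12\beta_{s,n\log n}.\tag{5}$$
Since $q_s(z)\le e^{-\eta_s(L_s(z)-m_s)}$, on the support of $q_s$ we have
$$L_s(z)\le m_s+\eta_s^{-1}\log(1/q_s(z)).\tag{6}$$
Entropy is at most $\log k$, so $L_s(q_s)\le m_s+\sqrt{M_s}$. Cauchy–Schwarz and the forcing rule now give
$$I_s(x_s)\le\big(2m_s+2\sqrt{M_s}+b_s\big)\ell_s,\qquad\mathbb 1\{s\text{ is forced}\}\le m_s^{3/4}\ell_s.\tag{7}$$
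Hence, on every sample path,
$$K+\sum_{s\in S}I_s(x_s)=O(d^2\log^2n).\tag{8}$$

### 2.1 Regret Bounds

**Theorem 1 (Finite-time regret).** *For $n\ge3$, both algorithms satisfy*
$$R_n=O(d\sqrt n\log n)\qquad\text{and}\qquad R_n=O(\Delta_{\min}^{-1}d^3\log^2n),$$
*with constants depending only on upper bounds for $\max_x\|x\|$ and $\|\theta^*\|$.*

**Theorem 2 (Asymptotic regret).** *Suppose that $x^*\ne0$. Then*
$$\lim_{n\to\infty}\frac{R_n}{\log n}=c^*$$
*for Algorithm 1 on every rich instance, and for Algorithm 1⁺ on every instance.*

Both proofs use the *price of information* $r_s$, the largest number such that $r_sI_s(x)\le\hat\Delta_s(x)$ for all $x$. By linearity, $r_sI_s(\alpha)\le\hat\Delta_s(\alpha)$ for every allocation $\alpha$.

An action $z$ attaining the maximum in $\delta_s$ has $\hat\Delta_s(z)=w_s(z)\ge\delta_s$ and $I_s(z)\ge w_s(z)^2/2$. Comparison with this action shows that
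$$\hat\Delta_s(\mu_s)^2\le2I_s(\mu_s),\qquad r_s\le2/\delta_s.\tag{9}$$

The first lemma says that IDS never pays more than the price. It follows from the first-order condition used by Russo and Van Roy (2014) and in Lemma 9 of KLVS.

**Lemma 3.** *We have $\hat\Delta_s(\mu_s)\le2r_sI_s(\mu_s)$. Moreover, $\bar\Delta_s(x)\le r_sI_s(x)$ for every $x$ in the support of $\mu_s$.*

*Proof.* The case $\delta_s=0$ is trivial. Otherwise, put $h=\hat\Delta_s(\mu_s)/2>0$ and $\lambda=h/I_s(\mu_s)$. The derivative of $\log(\hat\Delta_s(\mu)^2/I_s(\mu))$ at $\mu_s$ in the direction $e_x-\mu_s$ is nonnegative. After multiplication by $h$, this reads
$$\hat\Delta_s(x)-h-\lambda I_s(x)\ge0\qquad\text{for all }x.$$
Thus $\lambda\le r_s$, which is the first claim. Taking $x=\hat x_s$ gives $h\le\delta_s$. The left side has mean zero under $\mu_s$, so it vanishes on the support. There, $\bar\Delta_s(x)\le\hat\Delta_s(x)-h=\lambda I_s(x)$. ∎

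Next we bound the price. Part (b) adapts the argument of Lemma 4 of KLVS.

**Lemma 4.** *In a confident round:*

*(a) if $\hat x_s=x^*$, then $r_s\le\hat\Delta_s(\alpha)$ for every feasible $\alpha$;*

*(b) $r_s\le48d/\Delta_{\min}$.*

*Proof.* (a) Confidence gives $|\langle\nu-\hat\theta_s,x\rangle|+w_s(x)\ge|\langle\nu-\theta^*,x\rangle|$. Each $\hat\nu_s(z)$ is an alternative, so $I_s(\alpha)\ge1$.

(b) By (9), we may assume $\delta_s<\Delta_{\min}/4$. Then (2) gives $\hat x_s=x^*$ and $\bar\Delta_s(q_s)\ge\Delta_{\min}/4\ge\delta_s$. Set
$$\alpha=q_s+e_{x^*},\qquad Q=\sum_zq_s(z)(z-x^*)(z-x^*)^\top\preceq2V(\alpha).$$
Since $\bar\Delta_s(z)\le\langle z-x^*,\hat\nu_s(z)-\hat\theta_s\rangle$, Cauchy–Schwarz with the pseudoinverse $Q^+$ yields
$$\bar\Delta_s(q_s)^2\le\sum_zq_s(z)\|z-x^*\|^2_{Q^+}\cdot\sum_zq_s(z)\|\hat\nu_s(z)-\hat\theta_s\|_Q^2\le d\cdot4I_s(\alpha).$$
Also $\hat\Delta_s(\alpha)\le3\bar\Delta_s(q_s)$. Hence $r_s\le12d/\bar\Delta_s(q_s)\le48d/\Delta_{\min}$. ∎

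Let $S'\subset S$ be any set for which membership of $s$ is determined before $x_s$ is drawn. The two lemmas, (2) and the tower rule give
$$\mathbb E\sum_{s\in S'}\Delta(x_s)\le2\,\mathbb E\sum_{s\in S'}\hat\Delta_s(x_s)\le\frac{192d}{\Delta_{\min}}\,\mathbb E\sum_{s\in S'}I_s(x_s).\tag{10}$$

**Proof of Theorem 1.** The second bound follows from (4), (8) and (10). For the first, (9) and Cauchy–Schwarz give
$$\mathbb E\sum_{s\in S}\hat\Delta_s(x_s)\le\Big(2n\,\mathbb E\sum_{s\in S}I_s(x_s)\Big)^{1/2}.$$
Now use (2), (4), (8) and $K\le\sqrt{nK}$. ∎

### 2.2 Proof of Asymptotic Optimality

Assume $x^*\ne0$, and write $\Lambda=\log n$ and $N=\Lambda^8$. From here on, $n$ is large and constants may depend on the instance. In this subsection they never depend on the round or the sample path.

We first show that exploration rounds are few, following the idea of Lemma 21 of KLVS. Richness is not needed for this.

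**Lemma 5.** *For both algorithms, $\mathbb P[s_n>N]=O(\Lambda^{-2})$.*

*Proof.* In a confident round, either $\hat x_s\ne x^*$ and $\delta_s\ge\Delta_{\min}/2$ by (2), or $\delta_s\ge w_s(x^*)\ge\|x^*\|\lambda_{\max}(V_s)^{-1/2}$. In both cases $\hat\Delta_s(x_s)\ge c/\sqrt s$ for a constant $c>0$. By (8) and (10),
$$\mathbb E\sqrt{s_n}\le\mathbb E\sum_{s\le s_n}s^{-1/2}\le\frac1c\,\mathbb E\sum_{s\in S}\hat\Delta_s(x_s)+\mathbb E[K]+\sum_ss^{-2}=O(\Lambda^2).$$
Apply Markov's inequality. ∎

Richness enters only through the next lemma.

**Lemma 6.** *On a rich instance, $m_s\le b_s+O(\lambda_{\min}(V_s))$ in every confident round.*

*Proof.* By (3), we may assume $\hat x_s=x^*$. Let $T\ge0$ be the largest integer such that the actions occurring at least $T$ times among $x_1,\dots,x_{s-1}$ span $\mathbb R^d$. As $\mathcal X$ has finitely many subsets, $1+T=O(\lambda_{\min}(V_s))$.

The set $A$ of actions occurring more than $T$ times does not span, and its actions contribute nothing to $\|\nu_A-\theta^*\|_{V_s}^2$. Hence
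$$m_s\le\tfrac12\|\nu_A-\hat\theta_s\|^2_{V_s}\le b_s+\|\nu_A-\theta^*\|^2_{V_s}\le b_s+O(1+T).\qquad∎$$

For $s\le\min(s_n,N)$, the bounds (5) become
$$b_s+\sum_{l\le s}\ell_l=O(\log\Lambda),\qquad M_s\le\Lambda+O(\sqrt\Lambda).\tag{11}$$
Call a round $s\in S$ with $s\le N$ *late* if $m_s\ge\Lambda^{8/9}$, and *early* otherwise. In both cases of Theorem 2, every late round satisfies
$$\hat x_s=x^*,\qquad\max_x\|x\|^2_{V_s^{-1}}=O(\Lambda^{-2/3}).\tag{12}$$
The first statement follows from (3) and (11). For Algorithm 1, the second follows from Lemma 6. For Algorithm 1⁺, it holds because the round is unforced.

The main step is to bound the information collected in late rounds. As in Degenne et al. (2020) and KLVS, we view $q_s$ as an exponential-weights learner. The potential is its cumulative mix loss (see de Rooij et al., 2014), and the one-step inequality is of the kind used in online ridge regression (Azoury and Warmuth, 2001).

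**Lemma 7.** *In both cases of Theorem 2,*
$$\mathbb E\sum_{s\text{ late}}I_s(x_s)\le\Lambda+O(\Lambda^{8/9}\log\Lambda).$$

*Proof.* Throughout, $z$ ranges over the actions $z\ne x^*$ with $\mathcal H_z^{x^*}\ne\emptyset$. If there are none, no round is late.

*Step 1: likelihood ratios.* Consider the least-squares objective
$$F_s(\nu)=\tfrac12\|\nu\|^2+\tfrac12\sum_{l<s}(y_l-\langle x_l,\nu\rangle)^2=F_s(\hat\theta_s)+\tfrac12\|\nu-\hat\theta_s\|^2_{V_s}.$$
Let $\nu_s(z)$ minimize it over $\mathcal H_z^{x^*}$, and put
$$G_s(z)=F_s(\nu_s(z))-F_s(\theta^*),\qquad u_s(z)=\langle x_s,\nu_s(z)-\theta^*\rangle.$$
For $\nu\in\mathcal H_z^{x^*}$, optimality of $\nu_s(z)$ on this convex set, followed by Cauchy–Schwarz, gives
$$F_{s+1}(\nu)-F_s(\nu_s(z))\ge\tfrac12\|\nu-\nu_s(z)\|^2_{V_s}+\tfrac12(y_s-\langle x_s,\nu\rangle)^2\ge\frac{(\epsilon_s-u_s(z))^2}{2(1+\ell_s)}.$$
Since $F_{s+1}(\theta^*)-F_s(\theta^*)=\epsilon_s^2/2$, we obtain
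$$G_{s+1}\ge G_s+g_s-\tfrac12\ell_s\epsilon_s^2,\qquad\text{where }g_s=\frac{u_s^2/2-\epsilon_su_s}{1+\ell_s}.\tag{13}$$

*Step 2: telescoping.* For a distribution $p$, define the soft minimum
$$\operatorname{sm}_{\eta,p}(g)=-\frac1\eta\log\sum_zp(z)e^{-\eta g(z)}.$$
It is nondecreasing in $g$ and, by Jensen's inequality, nonincreasing in $\eta$. For the uniform distribution $\pi$, it lies between $\min g$ and $\min g+\eta^{-1}\log k$. Set
$$\kappa=\Lambda^{-4/9}\log k<1,\quad\bar\eta_s=\min(\eta_s,\kappa),\quad p_s\propto e^{-\bar\eta_sG_s},\quad\Phi_s=\operatorname{sm}_{\bar\eta_s,\pi}(G_s).$$
By (13) and $\bar\eta_{s+1}\le\bar\eta_s\le\kappa$, every $s<s_n$ satisfies
$$\Phi_{s+1}+\tfrac12\ell_s\epsilon_s^2\ge\operatorname{sm}_{\bar\eta_s,\pi}(G_s+g_s)=\Phi_s+\operatorname{sm}_{\bar\eta_s,p_s}(g_s)\ge\Phi_s+\operatorname{sm}_{\kappa,p_s}(g_s).\tag{14}$$

Define
$$v_s=\frac{(1-\kappa)u_s^2}{2(1+\ell_s)},\qquad J_s=\operatorname{sm}_{\kappa,p_s}(v_s)\ge0.$$
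Given the past and $x_s$, subgaussianity bounds the mean of $e^{-\kappa g_s(z)}$ by $e^{-\kappa v_s(z)}$. Averaging over $p_s$ shows that
$$W_j=\exp\Big(\kappa\sum_{s\le\min(j,s_n)}\big(J_s-\operatorname{sm}_{\kappa,p_s}(g_s)\big)\Big)$$
is a nonnegative supermartingale with $W_0=1$. Ville's inequality (Ville, 1939) states that $\mathbb P[\sup_jW_j\ge e^a]\le e^{-a}$ for $a\ge0$. So $Z=\log\sup_jW_j\ge0$ has $\mathbb E[Z]\le1$.

Let $\tau$ be the last late round, if there is one. Then $\hat x_\tau=x^*$, so $G_\tau\le L_\tau$, and $\bar\eta_\tau=\eta_\tau$. Hence $\Phi_\tau\le m_\tau+\sqrt{M_\tau}$. Also $\Phi_1\ge-\|\theta^*\|^2/2$. Summing (14) and using (11) gives the pathwise bound
$$\sum_{s<\tau}J_s\le\Lambda+O(\sqrt\Lambda)+\frac Z\kappa+\frac12\sum_{s\le\min(s_n,N)}\ell_s\epsilon_s^2.\tag{15}$$
The conditional mean of $\epsilon_s^2$ is at most one, so the right side has expectation at most $\Lambda+O(\sqrt\Lambda)$.

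*Step 3: comparison with the information gain.* Fix a late round. Then $\nu_s=\hat\nu_s$, and $G_s-L_s$ does not depend on $z$, so $p_s=q_s$. Write $w=w_s(x_s)=\sqrt{b_s\ell_s}$, and let $[\,\cdot\,]$ denote the average over $z\sim q_s$.

Confidence gives the first inequality below. The second uses $-\log a\ge1-a$ and $1-e^{-a}\ge a-a^2/2$ for $a>0$:
$$I_s(x_s)\le\tfrac12\big[(|u_s|+2w)^2\big],\qquad J_s\ge[v_s]-\tfrac\kappa2[v_s^2]\ge\tfrac{1-\kappa-\ell_s}2[u_s^2]-\tfrac\kappa8[u_s^4].$$
Confidence also gives $u_s^2\le(4L_s+2b_s)\ell_s$. By (6) and $q\log^2(1/q)\le1$, we have $[L_s^2]\le2m_s^2+2k\eta_s^{-2}=O(\Lambda^2)$. Therefore $[|u_s|^j]=O((\Lambda\ell_s)^{j/2})$ for $j=4$, and by Jensen's inequality also for $j=1,2$. Subtracting the two bounds and using (11) and (12),
$$I_s(x_s)-J_s\le\ell_s\cdot O\Big(\sqrt{\Lambda b_s}+b_s+(\kappa+\ell_s)\Lambda+\kappa\ell_s\Lambda^2\Big)=O(\Lambda^{8/9}\ell_s).$$
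Sum this over the late rounds before $\tau$, and apply (11), (15) and $J_s\ge0$. Round $\tau$ itself contributes $O(\Lambda^{1/3})$ by (7) and (12). ∎

**Proof of Theorem 2.** *Upper bound.* We split the right side of (4) into four parts.

- Rounds $s>N$ occur with probability $O(\Lambda^{-2})$ by Lemma 5. By (8) and (10), they contribute $O(1)$.
- There are $O(\Lambda^{3/4}\log\Lambda)$ forced rounds $s\le N$, by (7) and (11).
- Early rounds contribute $O(\Lambda^{8/9}\log\Lambda)$, by (7), (10) and (11).
- In a late round, (11) and (12) give $\max_xw_s(x)=o(1)$. Thus $\delta_s=o(1)$ and $\bar\Delta_s(x)=\Delta(x)+o(1)$ for all $x$, while $\bar\Delta_s(x^*)=0$.

Fix a feasible $\alpha$. In every late round, Lemmas 3 and 4(a) now give
$$\Delta(x_s)\le(1+o(1))\bar\Delta_s(x_s)\le(1+o(1))\hat\Delta_s(\alpha)I_s(x_s)\le(\Delta(\alpha)+o(1))I_s(x_s).$$
Lemma 7 yields $\limsup R_n/\Lambda\le\Delta(\alpha)$. Take the infimum over $\alpha$.

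*Lower bound.* By Lemma 5 and (1), with probability $1-o(1)$ we have $s_n\le N$ and $\|\hat\theta_s-\theta^*\|^2_{V_s}<\beta_{s,\Lambda}$ for all $s$. On this event, the algorithm exploits at some time $t\in[n-N,n]$, with index $s\le N+1$. At that time,
$$m_s\ge\log t=\Lambda-o(1),\qquad\|\hat\theta_s-\theta^*\|^2_{V_s}=O(\log\Lambda).$$
So $\hat x_s=x^*$ by (3), and the triangle inequality gives $\frac12\|\nu-\theta^*\|^2_{V_s}\ge(1-o(1))\Lambda$ for all $\nu\in\mathcal C^*$.

Fix an allocation $\alpha_0$ with $V(\alpha_0)\succeq\mathbf 1_d$. Then $\alpha_0+\sum_{l<s}e_{x_l}$ becomes feasible after division by $(1-o(1))\Lambda$. Hence
$$\sum_{l<s}\Delta(x_l)\ge(1-o(1))c^*\Lambda-\Delta(\alpha_0).$$
Taking expectations gives $\liminf R_n/\Lambda\ge c^*$. ∎

## 3 A Counterexample for General Polytopes

The original proof relies on Lemma 19 of KLVS, a deterministic claim that
$$\big(\sqrt{2m_s}-\|\hat\theta_s-\theta^*\|_{V_s}\big)\,\|x^*-x\|_{V_s^{-1}}\le1\qquad\text{for all }x.$$
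Its proof treats $m_s$ as a distance to half-spaces, whereas $m_s$ measures the distance to their intersections with $\mathcal M$.

For a polytope with $\mathcal C^*\ne\emptyset$, this inequality can hold for all data only if the instance is rich. To see this, suppose $A$ violates richness. Take noiseless data with enough plays of every action to keep $\hat x_s=x^*$, and let the counts of the actions in $A$ tend to infinity. Then $m_s\to\infty$ by compactness of $\mathcal C^*$, while $\|\hat\theta_s-\theta^*\|_{V_s}\le\|\theta^*\|$. But some $x^*-x$ lies outside the span of $A$, and its $V_s^{-1}$-norm does not tend to zero.

The theorem itself can fail too. In the next example, an irrelevant action keeps $\delta_s$ away from zero, and IDS goes on paying for information that $x^*$ provides for free.

**Proposition 8.** *Let the noise be standard Gaussian, $\mathcal M=[-\frac12,\frac12]\times\{0\}$ and $\theta^*=(\frac14,0)$. Let $\mathcal X$ consist of*
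$$x^*=(\tfrac1{64},0),\qquad x'=(-\tfrac12,0),\qquad x''=(0,\tfrac12).$$
*This instance meets all assumptions of KLVS and has $c^*=0$. Nevertheless, Algorithm 1 has $\liminf R_n/\log n>0$.*

*Proof.* With $a=1/256$, the mean rewards are $a$, $-32a$ and $0$. We have $\mathcal C^*=[-\frac12,0]\times\{0\}$, so a multiple of $e_{x^*}$ is feasible and $c^*=0$. Every $\mathcal H_z^x$ contains the origin. Thus $m_s<\infty$, and the algorithm explores infinitely often. In Steps 1 and 2, limits are almost sure as $s\to\infty$, and constants may depend on the sample path.

*Step 1: $\hat\theta_s\to\theta^*$.* The matrix $V_s$ is diagonal. If an axis is sampled infinitely often, its coordinate of $\hat\theta_s$ converges to the true value by the strong law. Otherwise that coordinate is eventually constant. So $\hat\theta_s$ is bounded and $I_s(x)=O(1+w_s(x)^2)$.

Suppose one axis is sampled finitely often. Then $\delta_s=\Omega(\sqrt{b_s})$, so $I_s(\mu_s)=\Omega(b_s)$ by (9). All actions have information gain $O(b_s)$, and those on the other axis have gain $o(b_s)$. Hence $\mu_s$ eventually gives the neglected axis a probability bounded away from zero. By the conditional Borel–Cantelli lemma, this event is null.

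*Step 2: $\liminf\delta_s\ge3a$.* Eventually $\hat x_s=x^*$ and both projections $\hat\nu_s(z)$ are the origin. Then
$$I_s(x)=\tfrac12\big(|\langle x,\hat\theta_s\rangle|+w_s(x)\big)^2.$$
We claim that $r_s\le1/(8a)$ eventually. If $\delta_s\ge16a$, this follows from (9). Otherwise,
$$r_s\le\frac{\hat\Delta_s(x')}{I_s(x')}\le\frac{49+o(1)}{512a}<\frac1{8a}.$$
Whenever $x''$ is played, Lemma 3 therefore gives
$$a-o(1)\le\frac{(w_s(x'')+o(1))^2}{16a},$$
that is, $w_s(x'')\ge4a-o(1)$. By Step 1, $x''$ is played infinitely often. Each play multiplies its width by at least $1-o(1)$, and the width does not decrease in other rounds. Thus $\liminf w_s(x'')\ge4a$. The claim follows from $\delta_s\ge w_s(x'')-\bar\Delta_s(x'')$.

*Step 3: summation.* By (9), $I_s(\mu_s)\ge\frac92a^2-o(1)$. All three actions satisfy $\langle x,\theta^*\rangle^2\le a^2+\Delta(x)$, so $I_s(x)\le a^2+\Delta(x)+w_s(x)^2+o(1)$. Almost surely, for all large $s$,
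$$\sum_x\mu_s(x)\big(\Delta(x)+w_s(x)^2\big)\ge3a^2.$$
Also $m_s=\frac12\|\hat\theta_s\|^2_{V_s}\le s$ eventually. If $s_n<n/2$, the algorithm exploits at some time in $[n/2,n]$, which requires $m_s\ge\log(n/2)$ for some $s\le s_n+1$. Hence $\liminf s_n/\Lambda\ge1$ almost surely. The tower rule and Fatou's lemma give
$$\liminf_{n\to\infty}\frac1\Lambda\,\mathbb E\sum_{s\le s_n}\big(\Delta(x_s)+b_s\ell_s\big)\ge3a^2.$$
By (5) and Lemma 5,
$$\mathbb E\sum_{s\le s_n}b_s\ell_s=O(\log^2\Lambda)+O(\Lambda^2)\,\mathbb P[s_n>N]=o(\Lambda).$$
Therefore $\liminf R_n/\Lambda\ge3a^2$. ∎

The empty interior of $\mathcal M$ plays no role. The same proof applies to the triangle with vertices $(0,0)$ and $(\frac12,\pm\frac1{128})$, for which $\mathcal C^*=\{0\}$.

## 4 Conclusion

Asymptotic optimality of IDS follows from two facts. Once its estimates are accurate, the algorithm pays at most $c^*+o(1)$ per unit of information. The exploitation test limits the information bought to $(1+o(1))\log n$. Neither argument needs an optimal allocation to exist or the parameter set to be bounded.

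Accuracy of the estimates is automatic on rich instances and can be enforced at lower-order cost on all others. We have not determined exactly which non-rich instances require the repair. The case $x^*=0$, which KLVS also exclude, is not treated here.

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43, 2001.

R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

R. Degenne, H. Shao and W. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.

T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35, 1997.

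J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.

J. Kirschner, T. Lattimore and A. Krause. Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR* 24, 2023.

J. Kirschner, T. Lattimore, C. Vernade and C. Szepesvári. Asymptotically optimal information-directed sampling. *COLT*, 2021. Result numbers refer to the latest version of arXiv:2011.05944.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

X. Ren, T. Jin and P. Xu. Optimal batched linear bandits. arXiv:2406.04137, 2024.

S. de Rooij, T. van Erven, P. Grünwald and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR* 15, 2014.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NeurIPS*, 2014. Full version: arXiv:1403.5556.

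A. Tirinzoni, M. Pirotta, M. Restelli and A. Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*, 2020.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
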